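# Regret versus Wrongful Elimination in Bandit Problems with High-dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arm elimination algorithm randomizes each user among a set of promising arms. This paper asks how much regret must be paid to keep the user's best arm in that set. Consider a linear bandit with $p$ bounded covariates, $q$-sparse coefficients and $N$ users, where $p$ and $N$ exceed fixed powers of $q$. Suppose the best arm may be left out for at most $m$ users in expectation. We show that the minimax regret has order $\sqrt{qN\log p}\,\min\{\sqrt q,(N/m)^{1/4}\}$, up to a factor $(\log q)^{1/4}$ that is absent when $m\le N/q^2$. The known rate $q\sqrt{N\log p}$ is therefore optimal for algorithms that keep the best arm, although it exceeds the unconstrained optimum by $\sqrt q$. For polynomial-time algorithms the exponent $1/4$ becomes $1/2$: convex programming attains this rate, and under the planted clique hypothesis no polynomial factor can be gained. Under a margin condition, we show that the known rate $q^2\log p\log N$ is optimal even if $N^{1/2-c}$ wrongful eliminations are allowed.

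**Key Words:** arm elimination, computational lower bound, contextual bandits, meritocratic fairness, sparse regression

## 1. Introduction

A clinic that learns from its patients must decide, for each of them, which treatments are still worth considering. Randomizing among treatments that may be best for the patient is usually considered acceptable. Ruling out the treatment that is in fact best is a different kind of mistake, and an average reward hardly registers it. The bandit problem with covariates allows both effects to be measured.

For linear rewards under a margin condition, Goldenshluger and Zeevi (2013) obtained logarithmic regret in fixed dimension, and Bastani and Bayati (2020) treated sparse high-dimensional models. Later work weakened the design conditions (Lee et al., 2025). For log-concave covariates, Liu and Song (2025) reached regret of order $q\log q\,(\log p+\log N)$. Without a margin, $\sqrt{qN}$ is attainable up to logarithms, either under covariate diversity (Ren and Zhou, 2024) or through an online sparse regression oracle (Foster and Rakhlin, 2020). These guarantees concern regret alone.

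Qian, Ing and Liu (2024), hereafter QIL, proposed a multi-stage elimination algorithm that needs no margin and requires eigenvalue bounds only on the region where each arm is optimal. Its regret has order $q\sqrt{N\log p}$ in general and $q^2\log p\log N$ under a margin. Their lower bound has order $\sqrt N$, and their Remark 6 leaves the dependence on sparsity open. Their Proposition 3, an intermediate step of the analysis, shows that with high probability *no user's optimal arm is ever eliminated*.

We take this property as an objective and ask what it costs, and how much is saved by allowing $m$ exceptions. The answer is summarized below. Logarithmic factors are omitted. The last column assumes the planted clique hypothesis and holds up to factors $N^{o(1)}$.

| Wrongful eliminations | Optimal regret | Optimal regret in polynomial time |
|---|---|---|
| $1\le m\le N/q^2$ | $q\sqrt N$ | $q\sqrt N$ |
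| $N/q^2\le m\le N/q$ | $\sqrt{qN}\,(N/m)^{1/4}$ | $q\sqrt N$ |
| $N/q\le m\le N$ | $\sqrt{qN}\,(N/m)^{1/4}$ | $\sqrt{qN}\,(N/m)^{1/2}$ |

First, we determine the statistical trade-off (Section 5.2). Keeping the best arm costs a factor of exact order $\sqrt q$, and nothing is saved until a fraction $q^{-2}$ of users may be wronged. Beyond that point the regret follows a fourth-root law. An optimal mean squared error bound combined with Markov's inequality would give only a square-root law.

Second, the square-root law is the correct one in polynomial time (Section 5.3). The two laws agree at both ends and differ by $q^{1/4}$ at $m=N/q$. This gap occurs with eigenvalues bounded away from zero and $N\gg q^2\log p$, where the coefficients themselves can be estimated efficiently at the optimal rate.

Third, QIL's rate under the margin is optimal in $q$, $p$ and $N$ among algorithms that keep the best arm (Section 6). It must be paid even on an instance with a single nonzero coefficient.

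The closest notion in the literature is the meritocratic fairness of Joseph et al. (2016), which forbids favoring a worse arm over a better one. They studied adversarial contexts, and Zhang and Wang (2026) study a uniform version for linear and smooth models. We know of no earlier result on its cost in sparse high-dimensional models. Our first regime is related to Cai and Guo (2017), who showed that a confidence interval for one dense linear functional has length of order $q\sqrt{\log p/N}$. That result concerns a single covariate vector, whereas regret requires many users to be ambiguous at once. Earlier computational gaps for prediction in sparse regression use ill-conditioned designs (Zhang et al., 2014; Buhai et al., 2024; Kelner et al., 2024).

Section 2 gives the setting. Sections 3 and 4 describe the algorithm and its estimators, and Sections 5 and 6 state the theorems. All proofs are in the Supplement.

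We write $L=\log(p\vee N)$ and assume $N\ge3$. Constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the quantities $l,b,c_0,\eta$ defined next.

## 2. Setting for linear bandits with an elimination budget

There are $l$ arms, indexed by $\mathcal I=\{1,\dots,l\}$. At visit $n$, a covariate vector $X_n\in[-1,1]^p$ is revealed. An algorithm computes probabilities $\pi_{n,i}$ from $X_n$, the history and its own randomness. It draws an arm $I_n$ accordingly and observes
$$Y_n=f_{I_n}(X_n)+\xi_{I_n,n},\qquad f_i(x)=x^T\beta_i .$$
The vectors $(X_n,\xi_{1,n},\dots,\xi_{l,n})$ are i.i.d., and $\mathrm E(e^{v\xi_{i,n}}\mid X_n)\le e^{v^2/2}$ for all $v$. We assume $\|\beta_i\|_0\le q$ and $\|\beta_i\|_1\le b$.

### 2.1. Definitions and assumptions

Let $\mathcal T_i=\{x:f_i(x)>\max_{j\ne i}f_j(x)\}$. Since we will allow an arm to be dropped on part of this region, the design condition must tolerate small deletions.

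**Assumption 1.** For every arm $i$, every set $A$ with $P(X\in A)\le\epsilon_0$, and every $v$ with $\|v\|_1\le2\sqrt q\|v\|_2$,
$$\mathrm E\big[(v^TX)^2\,1\{X\in\mathcal T_i\setminus A\}\big]\ge c_0\|v\|_2^2 .$$

Let $\mathcal C$ be the class of instances satisfying these conditions. No margin or gap is assumed. The parameters of the class are known to the algorithm.

Suppose, as in QIL, that $P(X\in\mathcal T_i)\ge c_1$, and that $\mathrm E(XX^T\mid X\in\mathcal T_i)$ has eigenvalues at least $c_*$. Since $(v^TX)^2\le4q\|v\|_2^2$, Assumption 1 then holds with $c_0=c_1c_*/2$ and $\epsilon_0=c_0/(4q)$. If also $\mathrm E(v^TX)^4\le C\|v\|_2^4$, the Cauchy–Schwarz inequality gives a constant $\epsilon_0$.

### 2.2. Algorithm evaluation

Fix $0<\eta\le1/l$. For an arbitrary algorithm, define the promising set $\hat{\mathcal S}_n=\{i:\pi_{n,i}\ge\eta\}$. The regret and the number of *wrongful eliminations* are
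$$R_N=\sum_{n=1}^N\big\{\max_if_i(X_n)-f_{I_n}(X_n)\big\},\qquad 
M_N=\#\{n\le N:\hat{\mathcal S}_n\text{ contains no optimal arm for }X_n\}.$$
For QIL's algorithm with uniform randomization, $\hat{\mathcal S}_n$ is the set they denote by the same symbol. Our object of study is
$$\mathcal R(m)=\inf\Big\{\sup_{\mathcal C}\mathrm ER_N:\ \sup_{\mathcal C}\mathrm EM_N\le m\Big\},\qquad1\le m\le N,$$
where the infimum is over algorithms. Thus $\mathcal R(N)$ is the ordinary minimax regret.

### 2.3. A family of examples

All lower bounds concern the *two-armed case*, by which we mean $l=2$, $b\ge2$, $c_0\le1/8$ and $\epsilon_0\le1/48$. Write $X=(U,Z)$ with scalar $U$. Take independent standard normal errors and
$$f_1=0,\qquad f_2(X)=U+\lambda\sum_{j\in\mathcal V}Z_j,\qquad|\mathcal V|\le q-1,\quad0\le\lambda|\mathcal V|\le\tfrac12. \tag{1}$$
With probability $1/2$ a user is an *anchor*, and $X$ is uniform on $\{-1,1\}^p$. The other users follow an arbitrary law on $[-1,1]^p$.

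**Proposition 1.** *Every such instance belongs to $\mathcal C$ and satisfies Assumptions 1–3 of QIL.*

In a *clustered* instance, the other users are uniform over $G$ points $(-w,z_g)$, $g=1,\dots,G$.

The following heuristic explains the fourth root. Let $\lambda\asymp\sqrt{\log p/N}$. In a fraction $\alpha$ of the clusters, give the relevant covariates mean $\theta$ instead of zero. This reverses the optimal arm when $w\asymp q\lambda\theta$. A cluster's own rewards do not reveal the reversal if $G\gtrsim Nw^2$. The covariates do not reveal $\mathcal V$ if $G\alpha\theta^2\lesssim\log p$. Both conditions can hold when $\alpha q^2\theta^4\lesssim1$. An algorithm that must protect the exceptional clusters then has to randomize in most clusters, at cost $Nw\asymp\sqrt{qN\log p}\,\alpha^{-1/4}$.

## 3. A multi-stage algorithm with restarted elimination

The algorithm takes a target fraction $\epsilon$ of wrongful eliminations. It uses one of two reward estimators from Section 4, with
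$$\varphi(\epsilon)=\epsilon^{-1}\log(e/\epsilon)\quad\text{(tournament)},\qquad\varphi(\epsilon)=\epsilon^{-2}\quad\text{(least squares)}.$$
Set
$$N_0=\lceil(100\,l/c_0)^2q^2L\rceil,\qquad N_k=2^kN_0,\qquad B_k=2^{-k/2}.$$
With $C_1$ from Proposition 3 below, let $J$ be the largest nonnegative integer such that
$$16^J\varphi(\epsilon)\le q^2/(24C_1l^4). \tag{2}$$
Set $J=0$ if there is none. To *play* a set-valued map $\mathcal S$ means to choose $I_n$ uniformly from $\mathcal S(X_n)$.

**Algorithm 1.** Play $\mathcal I$ for the $N_0$ visits of stage 0. Until the horizon is reached, run stages $k=1,2,\dots$ of length $N_k$ as follows, with $\Delta_j=2^{-j}B_k$.

1. Compute each $\tilde\beta_i$ from stage $k-1$ by (3), and set
$$\mathcal S_0(x)=\{i\in\mathcal I:\max_{i'}x^T\tilde\beta_{i'}-x^T\tilde\beta_i\le2\Delta_0\}.$$
2. For $j=1,\dots,J$, perform the following substeps.
   - Play $\mathcal S_{j-1}$ for $n_j=\lfloor3^{j-J-1}N_k\rfloor$ visits.
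   - From these visits, compute reward estimates $g_{i,j}$ with parameters $B=B_k$, $\Delta=\Delta_j$ and $\delta=\delta_j:=\epsilon(4/9)^{J-j}/(2l^2)$.
   - Set $\mathcal S_j(x)=\{i\in\mathcal S_{j-1}(x):\max_{i'\in\mathcal S_{j-1}(x)}g_{i',j}(x)-g_{i,j}(x)\le2\Delta_j\}$.
3. Play $\mathcal S_J$ for the rest of the stage.

For $J=0$ this is essentially the scheme of QIL, who build on Perchet and Rigollet (2013). Step 2 shrinks the elimination threshold below the $\ell_1$ confidence radius, so it errs for some users. The sets are rebuilt at each stage to prevent early, coarse errors from persisting.

## 4. Coefficient and reward estimation

Given a block of $n$ visits, let $\tilde\beta_i$ be a Dantzig selector (Candes and Tao, 2007), that is, a solution of
$$\min\|\beta\|_1\quad\text{subject to}\quad\Big\|\frac1n\sum_t1\{I_t=i\}X_t(Y_t-X_t^T\beta)\Big\|_\infty\le4\sqrt{L/n}. \tag{3}$$

**Proposition 2.** *Fix an arm $i$ and a block of $n\ge N_0$ visits, each of which plays a map $\mathcal S$ determined by the past. Outside an event of probability $4N^{-6}$, the following holds. If all these maps satisfy $P(X\in\mathcal T_i,\ i\notin\mathcal S(X))\le\epsilon_0$, then $\|\tilde\beta_i-\beta_i\|_1\le\sqrt{N_0/(2n)}$.*

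The reward estimate has the form $g_i(x)=x^T\tilde\beta_i+\hat h(x)$. It uses $n$ new visits and their residuals $Y_t'=Y_t-X_t^T\tilde\beta_i$.

*Least squares.* Take $\hat h(x)=x^T\hat v$, where $\hat v$ minimizes $\sum_t1\{I_t=i\}(Y'_t-X_t^Tv)^2$ over $\|v\|_1\le B$.

*Tournament.* Let $\mathcal N$ consist of all averages of $s=\lceil128(B/\Delta)^2\log(e^3/\delta)\rceil$ functions from $\{0,\pm Bx_1,\dots,\pm Bx_p\}$, with repetition allowed. For $h,h'\in\mathcal N$, put
$$\psi_{h,h'}=\operatorname{sgn}(h'-h)\,1\{|h'-h|>\Delta/2\},$$
$$T(h,h')=\frac1n\sum_t1\{I_t=i\}\,\psi_{h,h'}(X_t)\Big\{Y'_t-\frac{h(X_t)+h'(X_t)}2\Big\}.$$
Take $\hat h$ to minimize $\max_{h'}T(h,h')$ over $\mathcal N$.

**Proposition 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<\Delta\le B\le1$ and $0<\delta\le1$. Fix $\tilde\beta_i$ with $\|\tilde\beta_i-\beta_i\|_1\le B$, and play a fixed map $\mathcal S$ for*
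$$n\ge C_1B^2L\Delta^{-4}\varphi(\delta) \tag{4}$$
*visits. Then, with probability at least $1-4N^{-6}$, the estimate satisfies*
$$P\big(i\in\mathcal S(X),\ |g_i(X)-f_i(X)|>\Delta\big)\le l\delta$$
*for an independent $X$.*

The set $\mathcal N$ comes from Maurey's sampling argument, used in its pointwise form as in Schapire et al. (1998). Selection by pairwise tests follows Yatracos (1985) and Birgé (2006). Here two candidates are compared only where they differ substantially. Small approximation errors spread over many users therefore cannot mask a large error on a few.

## 5. Performance of the algorithm and its limits

### 5.1. Outline of the analysis

The upper bound is an induction over stages. Proposition 2 supplies an $\ell_1$ ball containing each coefficient vector. Proposition 3 then shows that Step 2 drops an optimal arm for at most a fraction $\epsilon$ of users. This preserves the design condition needed at the next stage. The sample sizes triple while the thresholds halve, so that both the sampling costs and the error costs form geometric series.

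The lower bounds use clustered instances. They remain valid when the rewards of both arms are observed.

### 5.2. Upper and lower bounds on cumulative regret

#### 5.2.1. Upper bound

**Theorem 1.** *Let $1/N\le\epsilon\le\epsilon_0$. On every instance in $\mathcal C$, Algorithm 1 satisfies $\mathrm EM_N\le\epsilon N$ and*
$$\mathrm ER_N\le Cq^2L+C\sqrt{qNL}\,\min\{\sqrt q,\ \varphi(\epsilon)^{1/4}\}.$$
*The least squares version runs in polynomial time.*

**Remark 1.** The constant does not depend on $\epsilon_0$. Under the eigenvalue bounds of Section 2.1 alone, the theorem therefore covers all budgets $m\le cN/q$. If only $2q$-sparse eigenvalues are bounded below, minimize $\|\beta\|_0$ in (3). The error is then $2q$-sparse and the same proof applies, though this step is no longer efficient.

#### 5.2.2. Lower bound

**Theorem 2.** *In the two-armed case, suppose $q\ge C$, $p\ge q^{10}$ and $N\ge Cq^2\log p$. Then, for $1\le m\le N$,*
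$$\mathcal R(m)\ge c\sqrt{qN\log p}\,\min\{\sqrt q,\ (N/m)^{1/4}\}.$$

Taking $\epsilon=\min(m/N,\epsilon_0)$ in Theorem 1 gives the following.

**Corollary 1.** *Suppose in addition that $\epsilon_0$ is constant, $\log p\asymp L$ and $N\ge q^3L$. Then*
$$\mathcal R(m)\asymp q\sqrt{N\log p}\quad(1\le m\le N/q^2),\qquad\mathcal R(N)\asymp\sqrt{qN\log p}.$$
*For every $m$, the bound of Theorem 2 is attained within a factor of order $(\log q)^{1/4}$.*

**Remark 2.** Suppose that on each instance in $\mathcal C$, with probability $1-\delta$, an algorithm never favors an arm that is not strictly better. This is the $\delta$-fairness of Joseph et al. (2016), restricted to $\mathcal C$, and it implies $\mathrm EM_N\le\delta N$. For two arms, Algorithm 1 with $J=0$ has this property with $\delta=16N^{-5}$. Under the conditions of Corollary 1, fairness thus multiplies the minimax regret by a factor of order $\sqrt q$ whenever $16N^{-5}\le\delta\le q^{-2}$.

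### 5.3. Polynomial-time algorithms

We use the planted clique hypothesis in its binomial form. Its use for statistical lower bounds goes back to Berthet and Rigollet (2013).

**Hypothesis PC.** Fix $0<\gamma<1/2$. Consider testing a uniformly random graph on $K$ vertices against the same graph with a clique planted on a set that contains each vertex independently with probability $K^{-1/2-\gamma}$. Every randomized polynomial-time test has error probabilities summing to at least $1/2$ for all large $K$.

We count real arithmetic and the generation of a normal or uniform variable as single operations. A polynomial-time bandit algorithm computes its probabilities $\pi_{n,i}$ in time polynomial in $N$ and $p$.

**Theorem 3.** *Assume Hypothesis PC and consider the two-armed case. Fix $a>0$ and $0<\kappa<1$. Let $p,q,m$ vary with $N$ so that $N^a\le q\le N^{1/3}$, $q^{10}\le p\le N^{1/a}$ and $1\le m\le N$. Every polynomial-time algorithm with $\sup_{\mathcal C}\mathrm EM_N\le m$ satisfies, for all large $N$,*
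$$\sup_{\mathcal C}\mathrm ER_N\ge N^{-\kappa}\sqrt{qN}\,\min\{\sqrt q,\ (N/m)^{1/2}\}.$$

For constant $\epsilon_0$, this matches the least squares version of Theorem 1 up to an arbitrarily small power of $N$.

## 6. Elimination under a margin condition

In the two-armed case, let $\mathcal C_{\rm mar}$ consist of the instances in $\mathcal C$ with
$$P(0<|f_1(X)-f_2(X)|<u)\le2u\qquad\text{for all }u>0.$$

**Theorem 4.** *(i) With $J=0$, Algorithm 1 has $\mathrm EM_N\le1$ and $\mathrm ER_N\le Cq^2L\log N$ on $\mathcal C_{\rm mar}$.*

*(ii) Suppose $q\ge C$ and $p\ge q^{10}$, and put $n_0=\lceil C(q^6\log^3p+m^2)\rceil$. There is an instance in $\mathcal C_{\rm mar}$ with exactly one nonzero coefficient on which every algorithm with $\sup_{\mathcal C_{\rm mar}}\mathrm EM_N\le m$ has*
$$\mathrm ER_N\ge c\,q^2\log p\,\lfloor\log_2(N/n_0)\rfloor .$$

Part (i) is the rate in QIL's Theorem 7 and is included for comparison. Part (ii) matches it when $\log p\asymp L$ and $n_0\le N^{1-c}$.

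For algorithms that keep the best arm, these results answer both questions in QIL's Remark 6. The powers of the sparsity bound are sharp, with and without the margin. The bound also cannot be replaced by the true sparsity, since the instance in (ii) has sparsity one.

## 7. Discussion

The extra factor $\sqrt q$ in high-dimensional arm elimination pays for a guarantee to individual users. Part of it can be recovered by tolerating mistakes, and the amount recovered depends on the available computation.

Several points remain open. The intermediate regime has a gap of $(\log q)^{1/4}$. We have not optimized the dependence on $l$ or the requirement $p\ge q^{10}$. The trade-off under a margin is undetermined for $m\gtrsim\sqrt N$. Finally, the lower bounds rely on small subpopulations with unusual covariates, and they do not cover narrower classes such as log-concave designs.

## References

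Bastani, H. and Bayati, M. (2020), 'Online decision making with high-dimensional covariates', *Operations Research* **68**, 276–294.

Berthet, Q. and Rigollet, P. (2013), 'Complexity theoretic lower bounds for sparse principal component detection', *Conference on Learning Theory*.

Birgé, L. (2006), 'Model selection via testing: an alternative to (penalized) maximum likelihood estimators', *Annales de l'Institut Henri Poincaré B* **42**, 273–325.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024), 'Computational-statistical gaps for improper learning in sparse linear regression', arXiv:2402.14103.

Cai, T. T. and Guo, Z. (2017), 'Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity', *Annals of Statistics* **45**, 615–646.

Candes, E. and Tao, T. (2007), 'The Dantzig selector: statistical estimation when $p$ is much larger than $n$', *Annals of Statistics* **35**, 2313–2351.

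Foster, D. and Rakhlin, A. (2020), 'Beyond UCB: optimal and efficient contextual bandits with regression oracles', *International Conference on Machine Learning*.

Goldenshluger, A. and Zeevi, A. (2013), 'A linear response bandit problem', *Stochastic Systems* **3**, 230–261.

Joseph, M., Kearns, M., Morgenstern, J. and Roth, A. (2016), 'Fairness in learning: classic and contextual bandits', arXiv:1605.07139.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024), 'Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps', arXiv:2402.15409.

Lee, H., Hwang, T. and Oh, M. (2025), 'Lasso bandit with compatibility condition on optimal arm', *International Conference on Learning Representations*.

Liu, J. and Song, Y. (2025), 'Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits', arXiv:2505.17400.

Ma, Z. and Wu, Y. (2015), 'Computational barriers in minimax submatrix detection', *Annals of Statistics* **43**, 1089–1116.

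Perchet, V. and Rigollet, P. (2013), 'The multi-armed bandit problem with covariates', *Annals of Statistics* **41**, 693–721.

Qian, W., Ing, C.-K. and Liu, J. (2024), 'Adaptive algorithm for multi-armed bandit problem with high-dimensional covariates', *Journal of the American Statistical Association* **119**.

Ren, Z. and Zhou, Z. (2024), 'Dynamic batch learning in high-dimensional sparse linear contextual bandits', *Management Science* **70**.

Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998), 'Boosting the margin: a new explanation for the effectiveness of voting methods', *Annals of Statistics* **26**, 1651–1686.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wyner, A. D. (1975), 'The common information of two dependent random variables', *IEEE Transactions on Information Theory* **21**, 163–179.

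Yatracos, Y. G. (1985), 'Rates of convergence of minimum distance estimators and Kolmogorov's entropy', *Annals of Statistics* **13**, 768–774.

Zhang, Q. and Wang, W. (2026), 'Attack-resistant uniform fairness for linear and smooth contextual bandits', arXiv:2602.04125.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014), 'Lower bounds on the performance of polynomial-time algorithms for sparse linear regression', arXiv:1402.1918.

# Supplement

## A. Proofs for Sections 2.3 and 4

**Proof of Proposition 1.** Arm 2 is strictly optimal for anchors with $U=1$, and arm 1 for anchors with $U=-1$. Each group has probability $1/4$. Within either group, $v^TX$ has the even moments of a Rademacher sum. Its second moment is $\|v\|_2^2$ and its fourth moment is at most $3\|v\|_2^4$. The second moment gives QIL's eigenvalue condition, and there are no non-competitive arms.

A set of probability at most $1/48$ has conditional probability at most $1/12$ within a group. By Cauchy–Schwarz, it carries at most half of the conditional second moment. Assumption 1 follows with $c_0=1/8$. □

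For a block of $n$ visits, write
$$\hat\Gamma=\frac1n\sum_t1\{I_t=i\}X_tX_t^T,\qquad\Gamma=\frac1n\sum_t\mathrm E\big[1\{I_t=i\}X_tX_t^T\mid\text{visits before }t\big].$$
With probability at least $1-4N^{-6}$,
$$\Big\|\frac1n\sum_t1\{I_t=i\}X_t\xi_{i,t}\Big\|_\infty\le4\sqrt{L/n},\qquad\max_{j,j'}|\hat\Gamma_{jj'}-\Gamma_{jj'}|\le4\sqrt{L/n}. \tag{A.1}$$
Indeed, each of these $p+p^2$ quantities is an average of conditionally 1-sub-Gaussian martingale differences. Each exceeds its bound with probability at most $2e^{-8L}$.

**Proof of Proposition 2.** Under (A.1), $\beta_i$ is feasible in (3). Hence $v=\tilde\beta_i-\beta_i$ has at least half of its $\ell_1$ norm on the support of $\beta_i$, and
$$\|v\|_1\le2\sqrt q\|v\|_2,\qquad v^T\hat\Gamma v\le8\sqrt{L/n}\,\|v\|_1.$$
Assumption 1 gives $v^T\Gamma v\ge c_0\|v\|_2^2/l$. Since $n\ge N_0$,
$$v^T\hat\Gamma v\ge\Big(\frac{c_0}{4lq}-4\sqrt{L/n}\Big)\|v\|_1^2\ge\frac{c_0}{8lq}\|v\|_1^2 .$$
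Thus $\|v\|_1\le64(l/c_0)q\sqrt{L/n}\le\sqrt{N_0/(2n)}$. □

**Proof of Proposition 3.** Put $v^*=\beta_i-\tilde\beta_i$, $h^*(x)=x^Tv^*$ and $\mu(A)=P(X_t\in A,\ I_t=i)$. Arm $i$ has probability at least $1/l$ whenever it belongs to $\mathcal S(X)$. It therefore suffices to show $\mu(|\hat h-h^*|>\Delta)\le\delta$.

*Least squares.* Let $v=\hat v-v^*$, so that $\|v\|_1\le2B$. Comparing the objective at $\hat v$ and $v^*$ and using (A.1) gives $v^T\hat\Gamma v\le16B\sqrt{L/n}$. Hence
$$\int(\hat h-h^*)^2d\mu=v^T\Gamma v\le32B\sqrt{L/n}.$$
Markov's inequality and (4) prove the claim. An optimization error of $B\sqrt{L/n}$ in the averaged objective changes only the constant.

*Tournament.* Draw $s$ independent functions, each equal to $B\operatorname{sgn}(v_j^*)x_j$ with probability $|v_j^*|/B$ and to zero with the remaining probability. Their average $h$ has mean $h^*$. With $a=\Delta/8$, Hoeffding's inequality gives, for every $x$,
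$$\mathrm E\big(|h(x)-h^*(x)|-a\big)_+\le\int_a^\infty2e^{-su^2/(2B^2)}du\le\frac{2B^2}{sa}e^{-sa^2/(2B^2)}\le\frac{\delta\Delta}{160}.$$
So some fixed $h_0\in\mathcal N$ satisfies
$$\int\big(|h_0-h^*|-\Delta/8\big)_+d\mu\le\delta\Delta/160. \tag{A.2}$$
For $h\in\mathcal N$, let $A_h=\{|h-h_0|>\Delta/2\}$. Then
$$\mathrm ET(h,h_0)\ge\int_{A_h}\Big(\frac{|h-h_0|}2-|h^*-h_0|\Big)d\mu\ge\frac\Delta8\mu(A_h)-\frac{\delta\Delta}{160}.$$

The summands of $T(h,h_0)$ are i.i.d. and bounded in absolute value by $1\{I_t=i,X_t\in A_h\}(2+|\xi_{i,t}|)$. Their $r$th absolute moments are therefore at most $r!\,C^r\mu(A_h)$. Put $u=\log|\mathcal N|+6L$. Since $|\mathcal N|\le(2p+1)^s$, we have $u\le CsL$. By Bernstein's inequality, with probability at least $1-N^{-6}$, every $h\in\mathcal N$ satisfies
$$T(h,h_0)\ge\mathrm ET(h,h_0)-C\sqrt{\frac{\mu(A_h)u}n}-\frac{Cu}n\ge\frac\Delta{16}\mu(A_h)-\frac{\delta\Delta}{160}-\frac{Cu}{n\Delta}.$$
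By (4), the last term is at most $\delta\Delta/160$ in absolute value. Thus
$$T(h,h_0)\ge\frac\Delta{16}\mu(A_h)-\frac{\delta\Delta}{80}. \tag{A.3}$$
Since $T$ is antisymmetric, (A.3) gives $\max_hT(h_0,h)\le\delta\Delta/80$. The definition of $\hat h$ then gives $T(\hat h,h_0)\le\delta\Delta/80$. Using (A.3) again, $\mu(A_{\hat h})\le2\delta/5$. Finally, (A.2) implies $\mu(|h_0-h^*|>\Delta/2)\le\delta/60$. The triangle inequality completes the proof. □

## B. Proofs for Section 5.2

**Proof of Theorem 1.** We may assume $N>N_0$. Call a coefficient estimate at stage $k$ successful if $\|\tilde\beta_i-\beta_i\|_1\le B_k$. Call a reward estimate successful if the conclusion of Proposition 3 holds.

*Sample sizes.* Suppose $J\ge1$. Both choices of $\varphi$ satisfy $\varphi(\epsilon/a)\le a^2\varphi(\epsilon)$ for $a\ge1$. Also $L/B_k^2=LN_k/N_0\le N_k/q^2$. By (2) and $81/256<1/3$,
$$C_1B_k^2L\Delta_j^{-4}\varphi(\delta_j)\le4C_1l^4\,16^J\varphi(\epsilon)\Big(\frac{81}{256}\Big)^{J-j}\frac{N_k}{q^2}\le\frac12\,3^{j-J-1}N_k .$$
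The left side is at least one, so $n_j$ satisfies (4). Moreover $\sum_jn_j\le N_k/2$.

*Behavior while all estimates succeed.* For $j\ge1$, let
$$\mathcal E_j=\{x:|g_{i,j}(x)-f_i(x)|>\Delta_j\text{ for some }i\in\mathcal S_{j-1}(x)\}.$$
Then $P(X\in\mathcal E_j)\le l^2\delta_j=(\epsilon/2)(4/9)^{J-j}$. These bounds sum to at most $0.9\epsilon$.

The initial estimates satisfy $|x^T\tilde\beta_i-f_i(x)|\le\Delta_0$ for every $x$. By induction, if $x\notin\mathcal E_1\cup\dots\cup\mathcal E_j$, then $\mathcal S_j(x)$ contains every optimal arm, and all its arms have regret at most $4\Delta_j$. In particular, every map played drops an optimal arm with probability at most $0.9\epsilon\le\epsilon_0$.

If $r\le j$ is the first index with $x\in\mathcal E_r$, then $\mathcal S_j(x)\subseteq\mathcal S_{r-1}(x)$, so its arms have regret at most $8\Delta_r$. The expected regret of one visit under $\mathcal S_j$ is thus at most
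$$4\Delta_j+4\epsilon\Delta_J\sum_{r\le J}(8/9)^{J-r}\le40\Delta_j .$$
Summing these bounds over stage $k$ gives
$$40\Big(\sum_jn_j\Delta_{j-1}+N_k\Delta_J\Big)\le120N_k\Delta_J=120\cdot2^{-J}\sqrt{N_0N_k}. \tag{A.4}$$

*Probability of failure.* As long as all earlier estimates have succeeded, the hypotheses of Proposition 2 or 3 hold for the next one. There are at most $2lN$ estimates. The probability of any failure is therefore at most $8lN^{-5}$.

*Assembly.* Success of the estimates made before a visit is determined by the past, so the preceding bounds apply conditionally at that visit. It follows that $\mathrm EM_N\le0.9\epsilon N+8lN^{-4}\le\epsilon N$. Every stage that begins has $N_k\le2N$. Summing (A.4), and adding stage 0 and the failure event, gives
$$\mathrm ER_N\le CN_0+C2^{-J}\sqrt{N_0N}.$$
The definition of $J$ implies $2^{-J}\le C\min\{1,\varphi(\epsilon)^{1/4}/\sqrt q\}$, which proves the bound. The least squares version solves only linear and convex quadratic programs. □

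**Proof of Theorem 2.** Put $s=q-1$ and
$$\lambda^2=\frac{\log p}{32N},\quad\alpha=\min\Big\{10^{-5},\max\Big(\frac{10m}N,\frac1{s^2}\Big)\Big\},\quad\theta=(8\alpha s^2)^{-1/4},\quad w=\frac{\lambda s\theta}2,\quad G=\lceil100Nw^2\rceil.$$
For $C$ large, the hypotheses give $\alpha\ge s^{-2}$, $\theta<1$, $s\lambda\le1/10$ and $s\theta^2\ge110$. They also give $G\le s^2\theta^2\log p$. Consequently
$$4N\lambda^2+G\alpha\theta^2\le\tfrac14\log p. \tag{A.5}$$

*The prior.* Form $s$ disjoint blocks of $p_0=\lfloor(p-1)/s\rfloor$ coordinates of $Z$. Let $\mathcal V$ contain one uniformly chosen coordinate from each block. Draw independent Bernoulli$(\alpha)$ types $\omega_1,\dots,\omega_G$. Given these, let the $z_{gj}$ be independent signs with means $\theta\omega_g1\{j\in\mathcal V\}$. Every resulting clustered instance belongs to $\mathcal C$. Probabilities below include this prior.

Let $\mathbb Z$ be the array with rows $z_1,\dots,z_G$ and $N$ further independent uniform sign rows. The $n$th extra row is used if user $n$ is an anchor. Let $\Lambda$ record which users are anchors, their values of $U$, and the clusters of the other users. Let $\mathbf Y$ contain all $N$ potential rewards of arm 2. The rewards of arm 1 are independent noise, so the algorithm's behavior is a randomized function of $(\Lambda,\mathbf Y,\mathbb Z)$.

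Let $P$ be the law of $(\omega,\Lambda,\mathbf Y,\mathbb Z)$. Let $Q$ be the law obtained by replacing $\mathbb Z$ with an independent uniform sign array. We claim that
$$\mathrm{TV}(P,Q)\le\alpha/100. \tag{A.6}$$

*The covariates reveal almost nothing.* We prove (A.6) by a second-moment form of the soft covering argument (Wyner, 1975), replacing one block at a time. Let $\phi_1,\dots,\phi_s$ be the columns of $\mathbb Z$ indexed by $\mathcal V$. They are independent given $\omega$, and $\mathbf Y$ is always generated from them.

To replace block $u$, condition on $(\omega,\Lambda,\mathbf Y)$ and on all $\phi_{u'}$ with $u'\ne u$. Block $u$ is then independent of the other blocks. Let $r$ be the conditional density of $\phi_u$ relative to a uniform sign column. Its position is uniform, so the block has density $p_0^{-1}\sum_jr(\text{column }j)$ relative to a uniform block. By Cauchy–Schwarz, replacing it changes the joint law in total variation by at most
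$$\tfrac12\{\mathrm E\,r(\phi_u)/p_0\}^{1/2}.$$

Let $\nu$ be the density of $\phi_u$ given $\omega$. Let $k(\mathbf Y\mid\phi)$ be the normal likelihood with the other relevant columns and $\Lambda$ fixed. By Bayes' formula and Jensen's inequality,
$$r(\phi)=\frac{\nu(\phi)k(\mathbf Y\mid\phi)}{\mathrm E_{\phi'\sim\nu}k(\mathbf Y\mid\phi')}\le\nu(\phi)\,\mathrm E_{\phi'\sim\nu}\frac{k(\mathbf Y\mid\phi)}{k(\mathbf Y\mid\phi')}.$$
The two normal mean vectors have squared distance at most $4N\lambda^2$. Under $k(\cdot\mid\phi)$, the last ratio therefore has expectation at most $e^{4N\lambda^2}$. Also
$$\mathrm E\,\nu(\phi_u)=\mathrm E(1+\theta^2)^{\sum_g\omega_g}=(1+\alpha\theta^2)^G.$$
By (A.5), $\mathrm E\,r(\phi_u)\le p^{1/4}$. Summing over the blocks, and using $p_0\ge p/(2s)$ and $p\ge s^{10}$, gives
$$\mathrm{TV}(P,Q)\le s^{3/2}p^{-3/8}\le s^{-9/4}\le\alpha s^{-1/4}.$$
This proves (A.6) for large $q$.

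*The two types are treated alike.* Let $\tau$ be an independent uniform visit, and let $D$ be the event $2\notin\hat{\mathcal S}_\tau$. For $\iota=0,1$, let $H_\iota$ be the event that user $\tau$ belongs to a cluster of type $\iota$. Under both laws, $H_1$ has probability $\alpha/2$ and $H_0$ has probability $(1-\alpha)/2$.

Under $Q$, condition on $\tau$ and $\Lambda$, and let $g$ be the cluster of user $\tau$. Only the $n_g$ rewards from this cluster depend on $\omega_g$, and they are independent of the other observations. Couple the relevant signs monotonically under the two types. The expected absolute difference of the cluster's mean rewards is then $\lambda s\theta=2w$. Normal vectors with identity covariance have total variation distance at most half the distance between their means. Hence
$$|Q(D\mid H_1)-Q(D\mid H_0)|\le w\,\mathrm E\sqrt{n_g}\le w\sqrt{1+N/(2G)}\le0.1,$$
where the expectation is conditional on user $\tau$ being clustered. Together with (A.6), this gives
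$$P(D\mid H_1)\ge P(D\mid H_0)-0.14. \tag{A.7}$$

*Regret.* By Hoeffding's inequality, $f_2(X_\tau)\le-w/2$ given $H_0$, and $f_2(X_\tau)\ge w/2$ given $H_1$, each except with probability $e^{-s\theta^2/32}\le0.04$.

If $P(D\mid H_0)\le1/2$, then
$$\mathrm ER_N\ge N\cdot\frac{1-\alpha}2\cdot0.46\cdot\frac{\eta w}2\ge cNw.$$
Otherwise (A.7) gives $P(D,\ f_2(X_\tau)\ge w/2)\ge0.16\alpha$. This event is a wrongful elimination, so $m\ge0.16\alpha N$. Then $\alpha<10m/N$, which forces $\alpha=10^{-5}$. On $D$, arm 1 is played with probability at least $1/2$, so again $\mathrm ER_N\ge cNw$.

Finally,
$$Nw\ge c\sqrt{qN\log p}\,\alpha^{-1/4}\ge c\sqrt{qN\log p}\,\min\{\sqrt q,(N/m)^{1/4}\}.$$
The worst-case regret is at least its prior average. □

## C. Proofs for Section 5.3

**Proof of Theorem 3.** Put $H=\min(q,N/m)$. Suppose that the worst-case regret is below $N^{-\kappa}\sqrt{qNH}$ for infinitely many $N$. All limits are taken along this sequence. Theorem 2 implies $H\ge N^{2\kappa}$ for large $N$. Set
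$$G=\lfloor qH/\log N\rfloor,\quad T=\lceil100\log N\rceil,\quad K=(T+2)G,\quad\rho=K^{-1/2-\kappa/2},$$
$$d=\rho G,\quad r=\lfloor q/(4d)\rfloor,\quad\vartheta=1/\log N,\quad\lambda=\vartheta/\sqrt{N\log N},\quad w=\lambda d/2.$$
Since $G\le N^{2/3}$, we have $\sqrt{qH}N^{-\kappa/2}\le d\le\sqrt G=o(q)$ for large $N$. It follows that
$$r/d\to0,\qquad r\rho\sim\frac{\log N}{4H}\to0,\qquad m/N=o(r\rho), \tag{A.8}$$
and that the assumed regret bound is $o(Nw)$.

*A random instance.* Independently for $u=1,\dots,r$, draw subsets $A_u,\mathcal V_u$ of $\{1,\dots,G\}$ by including each element independently with probability $\rho$. Let $\Phi_u$ be a $G\times G$ matrix equal to one on $A_u\times\mathcal V_u$, with independent uniform signs elsewhere.

Form $z_g$ by concatenating the $g$th rows of these matrices and padding with zeros. This is possible because $rG\le q^3<p$. Let $\mathcal V$ be the disjoint union of the $\mathcal V_u$. Its size is binomial with mean at most $q/4$. The resulting clustered instance thus satisfies (1) except with probability $e^{-cq}$. On the exceptional event, regret is still bounded by a polynomial in $N$. Averaging over the instance,
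$$\mathrm EM_N\le2m,\qquad\mathrm ER_N=o(Nw). \tag{A.9}$$

Let $F_g=f_2(-w,z_g)$ and $\nu_g=\#\{u:g\in A_u\}$. Given all the sets $A_u$, the variable $F_g/\lambda$ has mean $(\nu_g-\frac12)d$ and variance at most $rd$. By Chebyshev's inequality,
$$P\big(|F_g-(2\nu_g-1)w|>w/2\ \big|\ A_1,\dots,A_r\big)\le16r/d\to0. \tag{A.10}$$

*The algorithm identifies the exceptional clusters.* Run the algorithm until just before a uniformly chosen visit $\tau$. From that state, present each vector $(-w,z_g)$ separately as $X_\tau$. Set $D_g=1$ if arm 2 is left out of the promising set, and $D_g=0$ otherwise.

Let $g$ and $u$ be uniform indices, independent of everything else. Then
$$\mathrm ER_N\ge\frac{N\eta w}4P(D_g=0,\ F_g\le-w/2).$$
By (A.8) and (A.10), $P(F_g\le-w/2)\to1$. So (A.9) gives $P(D_g=0)\to0$.

The event $\{D_g=1,F_g>0\}$ corresponds to a wrongful elimination, so its probability is at most $4m/N$. Since $u$ is uniform and independent,
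$$P(D_g=1,\ F_g>0,\ \nu_g=1,\ g\in A_u)\le\frac{4m}{rN}=o(\rho).$$
Given $g\in A_u$, which has probability $\rho$, we have $\nu_g=1$ and $F_g>0$ with probability tending to one. Therefore $P(D_g=1,\ g\in A_u)=o(\rho)$.

Write $A=A_u$. The experiment is invariant under relabeling the clusters. Hence $\mathrm E(D_g\mid A,g)$ takes a single value $a_1(A)$ for $g\in A$ and a single value $a_0(A)$ for $g\notin A$. We have shown that
$$\mathrm E\{|A|a_1(A)\}=o(d),\qquad\mathrm E\{(G-|A|)(1-a_0(A))\}=o(G).$$
Since $|A|/d\to1$ in probability, $a_1(A)\le1/4$ and $a_0(A)\ge3/4$ with probability tending to one.

Now take $T$ copies of $(D_1,\dots,D_G)$ that are independent given $A$. Let $\hat A$ be the set of coordinates whose average is below $1/2$. By Hoeffding's inequality,
$$P(\hat A\ne A)\le o(1)+Ge^{-T/8}\to0. \tag{A.11}$$

*Simulation from a graph.* Given a planted graph on $K$ vertices, split the vertices into sets $W_0,\dots,W_{T+1}$ of size $G$. Let $A$ be the planted part of $W_0$. With probability tending to one, $W_{T+1}$ contains a planted vertex. Suppose for now that its first planted vertex $v$ is known.

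For run $t=1,\dots,T$, choose $u$ uniformly. Let $\Phi_u$ be the signed adjacency matrix between $W_0$ and $W_t$, so that $\mathcal V_u$ is the unknown planted part of $W_t$. Generate the other $r-1$ triples and the $N$ covariate vectors directly. It remains to generate the rewards of arm 2 without knowing $\mathcal V_u$.

The signed edges from $v$ to $W_t$ equal one on $\mathcal V_u$ and are independent uniform signs elsewhere. We convert them to normal variables by the device of Ma and Wu (2015). Let $\chi_0$ be the standard normal density. Let $\chi_1$ be the density of $N(\vartheta,1)$ conditioned to lie below $(\log N)/3$. Then $\chi_1\le2\chi_0$ for large $N$. Replace each $+1$ by a draw from $\chi_1$ and each $-1$ by a draw from $2\chi_0-\chi_1$, using rejection sampling. Up to total variation $Ge^{-c\log^2N}$, this produces
$$\zeta\sim N(\vartheta1_{\mathcal V_u},I_G),$$
independent of the instance and the covariates given $\mathcal V_u$.

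Let $\mathbb X$ be the $N\times G$ part of the design belonging to block $u$. We claim that $\|\mathbb X\|_{\rm op}^2\le N\log N$ except with probability smaller than every power of $N^{-1}$.

A uniform $G\times G$ sign matrix has norm at most $C\sqrt G$ except with probability $2e^{-G}$ (Vershynin, 2018, Theorem 4.4.5). Planting changes the norm by at most $2\sqrt{|A||\mathcal V_u|}$, which is at most $4d\le4\sqrt G$ except with probability $2e^{-cd}$. Given such a matrix $\Phi_u$, the rows of $\mathbb X$ are independent, have squared norm $G$, and have second moment
$$\tfrac12I_G+\tfrac1{2G}\Phi_u^T\Phi_u\preceq CI_G.$$
The matrix Chernoff inequality (Tropp, 2012) states that a sum of independent positive semidefinite $G\times G$ matrices, each of norm at most $R$ and with total mean at most $\mu I$, has norm above $x\ge e\mu$ with probability at most $G(e\mu/x)^{x/R}$. Taking $R=G$, $\mu=CN$ and $x=N\log N$ proves the claim.

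On this event, draw $\zeta'\sim N(0,I_N-\mathbb X\mathbb X^T/(N\log N))$ with fresh randomness. Given the instance and the covariates,
$$\frac{\mathbb X\zeta}{\sqrt{N\log N}}+\zeta'\sim N(\lambda\mathbb X1_{\mathcal V_u},I_N).$$
Adding the known contributions of $U$ and of the other blocks gives rewards with the required law. The rewards of arm 1 are independent standard normals. Up to total variation $o(1)$, the $T$ runs are therefore the conditionally independent copies used in (A.11).

*The test.* Carry out this construction for every $v\in W_{T+1}$. Declare the graph planted if some resulting $\hat A$ is a clique with at least $3\log_2K$ vertices. For a planted graph this happens with probability tending to one, by (A.11) and $|A|\sim d$. A uniformly random graph contains no such clique with probability tending to one.

Since $K\ge N^a$, the running time is polynomial in $K$. The test need not know $(N,p,q,m)$. It can try all values bounded by a fixed power of $K$, because it accepts only after finding a clique. This contradicts Hypothesis PC with $\gamma=\kappa/2$. □

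## D. Proofs for Section 6

**Proof of Theorem 4.** (i) Take $J=0$ in the proof of Theorem 1. While all estimates succeed, no optimal arm is dropped. A visit in stage $k$ then incurs regret at most $4B_k$, and only if $0<|f_1-f_2|\le4B_k$. Its expected regret is at most $32B_k^2$, so each stage costs at most $32N_0$. There are $O(\log N)$ stages, and failure has probability at most $16N^{-5}$.

(ii) Put $s=q-1$ and $\rho=1/(s^2\log p)$. For a user who is not an anchor, draw $U$ uniformly from $[-1,1]$ and set every $Z_j=1\{|U|\le\rho\}$. For any parameters in (1), these users contribute density at most $1/2$ to the law of $f_2(X)$, while anchors have $|f_2|\ge1/2$. All these instances therefore lie in $\mathcal C_{\rm mar}$. Let $P_0$ be the one with $f_2=U$.

Fix an even $n\in[n_0,N]$. Set $\lambda^2=\log p/(32n)$ and $d=s\lambda$. The choice of $n_0$ ensures $d\le\rho$ and $nd\ge64m$. Draw $\mathcal V$ as in the proof of Theorem 2, and write $h_{\mathcal V}=\lambda\sum_{j\in\mathcal V}Z_j$.

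Reveal the covariates and both rewards of the first $n$ users. The $\chi^2$ divergence of the mixture over $\mathcal V$ from $P_0$ satisfies
$$1+\chi^2=\mathrm E_{\mathcal V,\mathcal V'}\big(\mathrm E_Xe^{h_{\mathcal V}h_{\mathcal V'}}\big)^n,$$
where $\mathcal V'$ is an independent copy. Using $e^x\le1+x+x^2$ for $|x|\le1$, and treating anchors and other users separately,
$$\mathrm E_Xe^{h_{\mathcal V}h_{\mathcal V'}}\le1+\tfrac12\lambda^2|\mathcal V\cap\mathcal V'|+\tfrac32s^2\lambda^4+\rho d^2.$$
The overlap is binomial with parameters $(s,1/p_0)$, and $n\rho d^2=1/32$. For $C$ large, it follows that
$$1+\chi^2\le\exp\Big(\frac1{32}+\frac32ns^2\lambda^4+\frac{sp^{1/64}}{p_0}\Big)\le\frac{17}{16}.$$
The total variation distance is thus at most $1/8$.

Let $F$ be the event that a user is not an anchor and $-d<U<-d/2$. It has probability $d/8$. On $F$, arm 2 has regret at least $d/2$ under $P_0$, and it is the unique optimal arm under every alternative.

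Let $a$ be the probability under $P_0$ that arm 2 is left out given $F$, averaged over visits in $(n/2,n]$. The current covariate is independent of the past and has the same law in all these instances. The corresponding probability under the mixture is therefore at least $a-1/8$. Hence
$$m\ge\frac{nd}{16}\Big(a-\frac18\Big),$$
which gives $a\le3/8$. Under $P_0$, the expected regret over these visits is at least
$$\frac{nd}{16}\cdot\frac58\cdot\frac{\eta d}2\ge c\,q^2\log p .$$
The instance $P_0$ does not depend on $n$. Summing over $n=2n_0,4n_0,\dots\le N$ completes the proof. □
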